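# DIRECTION CHOICE AND THE DOUBLING CONSTANT IN HIT-AND-RUN SAMPLING

Claude

*Autonomous unpublished manuscript*

## Abstract

Hit-and-Run samples a target distribution on an open bounded region $S\subset\mathbb R^n$ by moving along randomly directed lines. Kaufman and Smith found the direction distribution that optimizes a one-step bound on the error from the worst starting point. On a simplex, that distribution needs at least of order $4^n/\sqrt n$ iterations. We show that for every open bounded $S$, convex or not, and every positive target density bounded by $\bar g$, there is a direction distribution under which the worst-start error decays geometrically at rate at least $1/(8\bar g\,V(S+S))$, where $V$ is volume. It comes from the unique solution of a convex minimization problem, which we characterize by necessary and sufficient conditions. For uniform targets this rate is $1/(8K)$, where $K=V(S+S)/V(S)$ is the doubling constant. The order is best possible: for each $n\ge2$ and $K\ge2^n$, some region with doubling constant at most $K$ admits no direction distribution with rate above $8/K$. For uniform targets on convex regions we obtain the rate $1/(2^n+O(n^4\log n))$, within a factor $4/3+o(1)$ of the best worst-case guarantee for absolutely continuous direction distributions. We do not give an efficient method for computing these distributions.

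## 1 Introduction

This paper asks how quickly Hit-and-Run can be made to converge from every starting point of an open bounded region $S\subset\mathbb R^n$, $n\ge 2$. We may choose the distribution $H$ from which its directions are independently drawn. The starting point matters because optimization routines often supply points very near a vertex. General regions matter because feasible sets and level sets need not be convex or even connected. We first summarize the results and then review the bounds already available.

### 1.1 Summary of Results

Let $d_H(m)$ be the total variation distance to the target $G$ after $m$ iterations, maximized over starting points. The *rate* of $H$ is
$$\gamma(H)=1-\limsup_{m\to\infty}d_H(m)^{1/m}.$$
Write $V$ for Lebesgue measure and $S\pm S=\{x\pm y\mid x,y\in S\}$.

*General regions and targets* (Theorem 5). If $G$ has a positive density bounded by $\bar g$, we construct a direction distribution $H^\circ$ with
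$$\gamma(H^\circ)\ \ge\ \frac1{8\bar g\,V(S+S)}.$$
No convexity, isoperimetry or boundary regularity is assumed. The constant in front of the geometric decay is explicit, though large.

*Convex regions* (Theorem 7). If $S$ is convex and $G$ is uniform, some absolutely continuous $H$ satisfies $d_H(m)\le2(1-1/T)^m$ for all $m$, with $T=2^n+O(n^4\log n)$.

*Limits on acceleration* (Theorem 9). For uniform targets, the first bound is optimal up to an absolute constant in the worst case over regions of doubling constant at most $K$, for every $K\ge2^n$. The second is optimal up to a factor $4/3+o(1)$ in the worst case over convex regions, among absolutely continuous $H$. Neither statement asserts optimality for each individual region.

## 2 Known convergence bounds

### 2.1 Bounds for all starting points

Smith [18] bounded $d_H(m)$ for uniform directions and a uniform target. Kaufman and Smith [11] extended the bound to general $H$ and to target densities bounded above and away from zero. Their main theorem identifies the unique distribution $H^*$ that maximizes the infimum of the one-step transition density. For a uniform target on a convex region, $H^*$ is the distribution of the direction of a uniform point of $S-S$, and their bound reads
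$$d_{H^*}(m)\le\left(1-\frac{2V(S)}{nV(S-S)}\right)^{m-1}.\tag{1}$$
By the Rogers–Shephard inequality [15], the ratio $V(S-S)/V(S)$ is at most $\binom{2n}{n}$ for convex $S$, with equality for simplices. The ratio $V(S+S)/V(S)$ equals $2^n$ for every convex $S$, and is at least $2^n$ in general. Passing from differences to sums is therefore an exponential gain. Example 1 shows that no sharper analysis of $H^*$ can achieve it.

Collins et al. [6] give bounds for finite direction sets on convex bodies that satisfy an accessibility condition. We know of no earlier improvement of the order $4^{n+o(n)}$ in (1) for Hit-and-Run on all convex regions.

### 2.2 Bounds for favorable starting points

On well-rounded convex regions, Hit-and-Run mixes in polynomial time from a warm start. See Lovász and Vempala [13], Chen and Eldan [4], Zhang [21], and Kook and Vempala [12], whose spectral gap bound we use in Section 6. These estimates deteriorate without limit as the starting point approaches the boundary, so they do not bound $d_H(m)$. Abbasi-Yadkori et al. [1] treat nonconvex regions that are sufficiently regular images of convex ones. Direction choice for Gaussian targets is studied in [3, 5].

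### 2.3 Other related work

The closest work in method is Gorodzha's proof [9] that every convex body has fractional illumination number at most $2^n$. It uses a measure obtained by minimizing an overlap energy. The idea of minimizing such an energy is due to that paper, and the first step in our proof of Theorem 7 is a version of its argument. The underlying identity, that sums and differences have the same additive energy, is standard [20, Section 2.3].

Illumination concerns single points, and so controls only the first step out of a corner. On a general region the chain can also be held back by a bottleneck between large sets. Our main new step, Lemma 4, uses Ptolemy's inequality to extend the comparison of sums and differences from points to arbitrary test functions. The vector-valued test functions that appear there also occur in the dual of the fastest mixing chain problem [19].

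## 3 The Hit-and-Run Algorithm

Throughout, $n\ge2$ and $S\subset\mathbb R^n$ is nonempty, open and bounded. The target $G$ has a Borel density $g$ with $0<g\le\bar g$ on $S$ and $g=0$ elsewhere. Let $\partial B$ be the unit sphere, $\sigma$ its surface measure, and $u_{xy}=(y-x)/\|y-x\|$. For $x\in S$ and $u\in\partial B$, put
$$L(x,u)=\int_{\mathbb R}g(x+ru)\,dr\in(0,\infty).$$

**Hit-and-Run Algorithm**

1) Fix $x^0\in S$ and let $m=0$.
2) Draw $u_m$ from $H$, independently of the past.
3) Draw $r_m\in\mathbb R$ with density $g(x^m+ru_m)/L(x^m,u_m)$.
4) Put $x^{m+1}=x^m+r_mu_m$, increase $m$ by one, and return to step 2.

Let $P_H$ be the transition kernel, so that $d_H(m)=\sup_{x\in S}\sup_A|P_H^m(x,A)-G(A)|$ over Borel sets $A$. If $H$ has density $h$ with respect to $\sigma$, polar coordinates give, as in [11, Lemma 1],
$$P_H(x,dy)=\frac{h(u_{xy})+h(-u_{xy})}{\|y-x\|^{n-1}L(x,u_{xy})}\,G(dy).\tag{2}$$

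Write $\langle\cdot,\cdot\rangle_G$ and $\|\cdot\|_G$ for the inner product and norm of $L^2(G)$. A step in a fixed direction $u$ acts on $L^2(G)$ as the orthogonal projection $P_u$ onto functions constant along lines parallel to $u$. Hence $P_H=\int P_u\,H(du)$ is self-adjoint with spectrum in $[0,1]$ (cf. [16]). Let $\mathcal F$ be the set of real Borel functions with variance one under $G$. The *spectral gap* is
$$\lambda(H)=\inf_{f\in\mathcal F}\langle f,(I-P_H)f\rangle_G=\inf_{f\in\mathcal F}\int\|f-P_uf\|_G^2\,H(du),$$
and $\|P_H^mf\|_G\le(1-\lambda(H))^m\|f\|_G$ whenever $f$ has mean zero.

One further quantity enters the constants, but not the rates. Let
$$R(u)=\sup\{r\ge0\mid ru\in S-S\},\qquad \Omega=\frac{\bar g}{n}\int_{\partial B}R(u)^n\,\sigma(du).$$
Then $R(u)=R(-u)$ and $\Omega\ge\bar gV(S-S)\ge1$. If $S$ is convex and $\bar g=1/V(S)$, then $\Omega=V(S-S)/V(S)\le4^n$.

## 4 Bounding the Rate of Convergence

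We generate directions by normalizing random vectors. A *step density* is a probability density $q$ on $\mathbb R^n$ that is at most $2\bar g$ and vanishes outside $S-S$. Let $H_q$ be the distribution of $Z/\|Z\|$ when $Z$ has density $q$. Its density is
$$h(u)=\int_0^\infty q(ru)\,r^{n-1}dr\le\frac{2\bar g\,R(u)^n}{n}.\tag{3}$$

To each $f\in\mathcal F$ we attach the function
$$\psi_f(v)=\frac12\int g(x)\,g(x+v)\,\big(f(x+v)-f(x)\big)^2dx.$$
The first lemma is a comparison with a random walk Metropolis chain, of the kind studied in [17].

**Lemma 1** *Each $\psi_f$ is an even step density, and every step density $q$ satisfies*
$$\lambda(H_q)\ge\frac1{2\bar g}\inf_{f\in\mathcal F}\int q\,\psi_f.$$

**Proof:** The function $\psi_f$ is even, vanishes outside $S-S$, and integrates to the variance of $f$, which is one. Fix $v\ne0$, and let $u=v/\|v\|$ and $\varphi=f-P_uf$. Since $P_uf$ is constant along lines parallel to $v$, we may replace $f$ by $\varphi$ in the definition of $\psi_f(v)$. Thus
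$$\psi_f(v)\le\int g(x)g(x+v)\big(\varphi(x+v)^2+\varphi(x)^2\big)dx\le2\bar g\,\|f-P_uf\|_G^2.$$
The right side is at most $2\bar g$, so $\psi_f$ is a step density. Integrating the inequality against $q(v)\,dv$ bounds the gap. ■

A spectral gap controls starting distributions with bounded density. The next lemma produces such a distribution from any starting point, with a definite probability.

**Lemma 2** *Let $q$ be a step density and $\beta>0$, and suppose that*
$$\int q(v)\,g(x+v)\,dv\ge\beta\bar g\qquad x\in S.\tag{4}$$
*For $0<\eta\le1/2$ there is a probability kernel $\mu_x$ such that, for all $x\in S$,*
$$P_{H_q}(x,\cdot)\ge(1-\eta)\beta\,\mu_x,\qquad\frac{d\mu_x}{dG}\le\left(\frac{16n\Omega}{\eta^2\beta}\right)^{n+1}.$$

**Proof:** Put $t=\eta\beta/(4n\Omega)$ and $\tau=\eta t/4=\eta^2\beta/(16n\Omega)$. Fix $x$, and call $u$ *good* if $L(x,u)\ge t\bar gR(u)$. The vectors $v$ whose direction is not good contribute to the integral in (4) at most
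$$2\bar g\int_{u\text{ not good}}\int_0^{R(u)}g(x+ru)\,r^{n-1}dr\,\sigma(du)\le2\bar g\int_{\partial B}R(u)^{n-1}\,t\bar gR(u)\,\sigma(du)=\frac{\eta\beta\bar g}2.$$
Since $g\le\bar g$, the good directions have $H_q$-probability at least $(1-\eta/2)\beta$.

Given a good direction $u$, the probability of a step shorter than $\tau R(u)$ is at most $2\tau R(u)\bar g/L(x,u)\le\eta/2$. The set
$$E_x=\{y\in S\mid u_{xy}\text{ is good},\ \|y-x\|\ge\tau R(u_{xy})\}$$
therefore satisfies $P_{H_q}(x,E_x)\ge(1-\eta/2)^2\beta\ge(1-\eta)\beta$.

Let $\mu_x$ be $P_{H_q}(x,\cdot)$ conditioned on $E_x$. By (2) and (3), the density of $P_{H_q}(x,\cdot)$ with respect to $G$ is at most $4/(nt\tau^{n-1})=\eta/(n\tau^n)$ on $E_x$. Hence
$$\frac{d\mu_x}{dG}\le\frac{\eta}{n\tau^n(1-\eta)\beta}\le\frac1{\beta\tau^n}\le\tau^{-(n+1)}.\qquad■$$

We combine the two estimates by a standard splitting argument (cf. [14]).

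**Lemma 3** *Let $b,\lambda\in(0,1]$ be distinct. Suppose that $\lambda(H)\ge\lambda$, and that $P_H(x,\cdot)\ge b\mu_x$ for all $x\in S$, where $\mu_x$ is a probability kernel with $d\mu_x/dG\le M$. Then for integers $0\le k\le m$,*
$$d_H(m)\le\left(1+\frac{b\sqrt M\,(1-\lambda)^k}{2|b-\lambda|}\right)\big(1-\min\{b,\lambda\}\big)^{m-k}.$$

**Proof:** Write $P_H=Q+U$ with $Q(x,\cdot)=b\mu_x$, and let $l=m-k$. Expanding the first $l$ factors according to the first occurrence of $Q$ gives
$$P_H^m=U^lP_H^k+\sum_{j=0}^{l-1}U^jQP_H^{m-1-j}.$$
Started from any $x$, the first term has mass $(1-b)^l$. The measure $U^jQ(x,\cdot)$ is $b(1-b)^j$ times a probability measure whose density $\phi$ with respect to $G$ is at most $M$. After $i$ further steps, that probability measure is within total variation distance
$$\tfrac12\|P_H^i(\phi-1)\|_G\le\tfrac12\sqrt M(1-\lambda)^i$$
of $G$. Therefore
$$d_H(m)\le(1-b)^l+\frac{b\sqrt M}2(1-\lambda)^k\sum_{j=0}^{l-1}(1-b)^j(1-\lambda)^{l-1-j}.$$
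The last sum equals $\big((1-b)^l-(1-\lambda)^l\big)/(\lambda-b)$, which is at most $(1-\min\{b,\lambda\})^l/|b-\lambda|$. ■

Lemma 1 asks for a step density having a large inner product with every $\psi_f$. Let $\mathcal Q$ be the closed convex hull of $\{\psi_f\mid f\in\mathcal F\}$ in $L^2(\mathbb R^n)$. Since $S-S$ is bounded, each member of $\mathcal Q$ has a version that is an even step density. We pose the problem

$$\textbf{(P)}\qquad\text{Minimize the energy }\int q^2\text{ over }q\in\mathcal Q.$$

## 5 The Minimum-Energy Direction Distribution

The members of $\mathcal Q$ live on $S-S$, which may be far larger than $S+S$. Their energy is nevertheless bounded below in terms of the sumset.

**Lemma 4** *Every $q\in\mathcal Q$ satisfies*
$$\int q^2\ge\frac1{4V(S+S)}.$$

**Proof:** By continuity it suffices to treat a finite convex combination $q=\sum_{j=1}^Jw_j\psi_{f_j}$. Define $F=(\sqrt{w_1}f_1,\dots,\sqrt{w_J}f_J)$ on $S$, extend it by zero, and set
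$$W(x,y)=\tfrac12\,g(x)\,g(y)\,\|F(x)-F(y)\|^2.$$
This is a symmetric probability density on $S\times S$. Under $W$, the difference $y-x$ has density $q(v)=\int W(x,x+v)\,dx$. The sum $x+y$ has density
$$p(s)=\int W(x,s-x)\,dx,$$
which vanishes outside $S+S$. By the Cauchy–Schwarz inequality, $\int p^2\ge1/V(S+S)$. It remains to show that $\int p^2\le4\int q^2$.

For $x,v,w\in\mathbb R^n$ consider the parallelogram
$$x_1=x,\qquad x_2=x+v,\qquad x_3=x+v+w,\qquad x_4=x+w,$$
and write $F_i=F(x_i)$. Ptolemy's inequality, which holds for any four points of a Euclidean space, gives
$$\|F_1-F_3\|\,\|F_2-F_4\|\le\|F_1-F_2\|\,\|F_4-F_3\|+\|F_1-F_4\|\,\|F_2-F_3\|.$$
Square both sides, use $(a+b)^2\le2a^2+2b^2$, and multiply by $\frac14g(x_1)g(x_2)g(x_3)g(x_4)$. The result is
$$W(x_1,x_3)W(x_2,x_4)\le2\,W(x_1,x_2)W(x_4,x_3)+2\,W(x_1,x_4)W(x_2,x_3).\tag{5}$$

Now integrate (5) over $(x,v,w)$. In the variables $(x_1,x_4,v)$, the first product on the right is $W(x_1,x_1+v)W(x_4,x_4+v)$, so its integral is $\int q^2$. The same holds for the second product, in the variables $(x_1,x_2,w)$. On the left, use the variables $(x_1,x_2,s)$ with $s=x_1+x_3=x_2+x_4$. The product becomes $W(x_1,s-x_1)W(x_2,s-x_2)$, whose integral is $\int p^2$. All three changes of variables preserve volume, so $\int p^2\le4\int q^2$. ■

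Our main theorem follows.

**Theorem 5** *Let $S\subset\mathbb R^n$, $n\ge2$, be open and bounded, and let $G$ have a density $g$ with $0<g\le\bar g$ on $S$. Then*

*i) Problem (P) has a unique solution $q^\circ$. A density $q\in\mathcal Q$ equals $q^\circ$ if and only if*
$$\int q\,\psi_f\ge\int q^2\qquad f\in\mathcal F.\tag{6}$$

*ii) The number $\alpha=\frac1{2\bar g}\int(q^\circ)^2$ satisfies*
$$\alpha\ge\max\left\{\frac1{8\bar g\,V(S+S)},\ \frac1{2\bar g\,V(S-S)}\right\}.$$

*iii) The absolutely continuous direction distribution $H^\circ=H_{q^\circ}$ satisfies*
$$d_{H^\circ}(m)\le2\big(16\sqrt n\,\Omega\big)^{n+1}(1-\alpha)^m\qquad m\ge0.$$
*In particular, $\gamma(H^\circ)\ge\alpha$.*

**Proof:** The set $\mathcal Q$ is a nonempty closed convex subset of a Hilbert space. It therefore has a unique element $q$ of least norm, characterized by $\int q(q'-q)\ge0$ for all $q'\in\mathcal Q$. This condition is linear and continuous in $q'$, so it is equivalent to (6). That proves i).

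The first bound in ii) is Lemma 4. The second is the Cauchy–Schwarz inequality for a probability density on $S-S$.

For iii), Lemma 1 and (6) give $\lambda(H^\circ)\ge\alpha$. We next verify (4) with $\beta=2\alpha$. The function
$$J(x)=\int q^\circ(v)\,g(x+v)\,dv$$
is continuous, because translation is continuous in $L^2(\mathbb R^n)$. Fix $x\in S$, let $A\subset S$ be a small ball centered at $x$, and let $a=G(A)\in(0,1)$. Apply (6) to $f=\mathbf 1_A/\sqrt{a(1-a)}$. Since $q^\circ$ is even,
$$2\alpha\bar g\le\frac1{a(1-a)}\int_Ag(z)\int_{S\setminus A}q^\circ(y-z)\,g(y)\,dy\,dz\le\frac1{1-a}\sup_{z\in A}J(z).$$
Shrinking $A$ to $x$ gives $J(x)\ge2\alpha\bar g$, as required. As $J\le\bar g$, we also have $\alpha\le1/2$.

By ii), $\beta\ge1/\Omega$. Lemma 2 with $\eta=1/4$ then supplies the minorization in Lemma 3, with $b=3\alpha/2$ and $M=(256n\Omega^2)^{n+1}$. Taking $\lambda=\alpha$ and $k=0$ in Lemma 3 yields
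$$d_{H^\circ}(m)\le\big(1+\tfrac32\sqrt M\big)(1-\alpha)^m\le2\sqrt M\,(1-\alpha)^m.\qquad■$$

Kaufman and Smith require the direction density to be bounded away from zero. This costs almost nothing here. Mixing a fraction $s$ of the uniform distribution into $H^\circ$ multiplies the values of $b$ and $\lambda$ above by $1-s$, so iii) holds with $(1-s)\alpha$ in place of $\alpha$.

**Corollary 6** *Let $S$ be open and bounded, let $G$ be uniform, and take $\bar g=1/V(S)$.*

*i) If $V(S+S)\le K\,V(S)$, then $\gamma(H^\circ)\ge1/(8K)$.*

*ii) If $S$ occupies a fraction $\theta$ of the volume of its convex hull, then $\gamma(H^\circ)\ge\theta\,2^{-n-3}$.*

*iii) If $S$ is convex, then $\gamma(H^\circ)$ is at least $2^{-n-3}$, and at least $n/4$ times the rate guaranteed by (1).*

**Proof:** Apply Theorem 5, noting that $S+S$ is contained in the convex hull of $S$ dilated by 2. ■

Part ii) permits any number of components, holes and narrow passages. Outside case iii), we do not claim that Theorem 5 beats the bound of [11] for every pair $(S,G)$. That bound involves line integrals of $g$ rather than $\bar g$, and can be better when $g$ has a tall thin spike.

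## 6 Direction Choice for Uniform Targets on Convex Regions

On a convex region there are no serious bottlenecks. This lets us remove the factor 8 asymptotically and reduce the leading constant to 2. We use two known results.

- A convex body whose uniform distribution has identity covariance contains a unit ball [10, Theorem 4.1].
- There is a universal $c>0$ with the following property [12, Theorem 1.1]. If $n\ge2$ and a bounded open convex set contains a unit ball, then Hit-and-Run with uniform directions and uniform target has spectral gap at least $c/(n^2\|\Sigma\|\log n)$. Here $\|\Sigma\|$ is the operator norm of the target's covariance matrix.

**Theorem 7** *There is a universal constant $C$ with the following property. For every open bounded convex $S\subset\mathbb R^n$, $n\ge2$, with uniform target, some absolutely continuous direction distribution $H$ satisfies*
$$d_H(m)\le2\left(1-\frac1{2^n+Cn^4\log n}\right)^m\qquad m\ge0.$$

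**Proof:** Invertible affine maps carry Hit-and-Run chains to Hit-and-Run chains and preserve absolute continuity of directions. We may therefore assume $\Sigma=I$. The uniform direction distribution $H_1$ then has $\lambda(H_1)\ge1/\Lambda$, where $\Lambda=\max\{1,1/c\}\,n^2\log n\ge1$. Take $\bar g=1/V(S)$.

We first construct a version of Gorodzha's measure [9]. Let $\mathcal Q_0$ be the closed convex hull in $L^2(\mathbb R^n)$ of the step densities $v\mapsto g(x+v)$, $x\in S$. For a finite convex combination $q(v)=\sum_jw_jg(x_j+v)$, put $p(s)=\sum_jw_jg(s-x_j)$. The substitution $s=v+x_i+x_j$ shows that
$$\int g(x_i+v)\,g(x_j+v)\,dv=\int g(s-x_j)\,g(s-x_i)\,ds.$$
Hence $\int q^2=\int p^2\ge1/V(S+S)=2^{-n}\bar g$. The element $q_0$ of least norm in $\mathcal Q_0$ therefore satisfies
$$\int q_0(v)\,g(x+v)\,dv\ge\int q_0^2\ge2^{-n}\bar g\qquad x\in S.$$

Apply Lemma 2 with $\beta=\eta=2^{-n}$ and $\Omega\le4^n$. Since $(1-2^{-n})2^{-n}\ge1/(2^n+2)$, we obtain
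$$P_{H_{q_0}}(x,\cdot)\ge\frac{\mu_x}{2^n+2},\qquad\frac{d\mu_x}{dG}\le(16n\,32^n)^{n+1}\le32^{9n^2/4}\le e^{8n^2}.$$

Now let $T=2^n+2+40n^2\Lambda$ and
$$H=\frac{2^n+2}{T}\,H_{q_0}+\frac{40n^2\Lambda}{T}\,H_1.$$
Lemma 3 applies with $b=1/T$, $\lambda=40n^2/T$ and $M=e^{8n^2}$. Choose $k=\lfloor T/5\rfloor\ge T/10$. Then $\sqrt M(1-\lambda)^k\le1$, $b/(2|b-\lambda|)\le1/2$, and $(1-b)^k\ge4/5$. For $m\ge k$ it follows that
$$d_H(m)\le\tfrac32(1-b)^{m-k}\le2(1-b)^m.$$
For $m<k$ the right side exceeds one, so the bound holds as well. ■

## 7 Limits on Acceleration

We now bound the true rate from above. Unless stated otherwise, $H$ may be any probability distribution on $\partial B$, including a discrete one. For $z$ in the closure $\bar S$, let $D_z$ be the set of directions $u$ for which the line $z+\mathbb Ru$ meets $\bar S$ at a point other than $z$.

**Lemma 8** *For every $z\in\bar S$ and every $m$, we have $d_H(m)\ge(1-H(D_z))^m$.*

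**Proof:** Fix $r>0$ and directions $u_0,\dots,u_{m-1}\notin D_z$. We claim that every path in $S$ using these directions, and starting close enough to $z$, ends within distance $r$ of $z$. Otherwise compactness gives a path in $\bar S$ with the same directions that starts at $z$ and ends elsewhere. Its first nonzero step would have a direction in $D_z$, a contradiction.

Let $A$ be the set of points of $S$ within distance $r$ of $z$. By Fatou's lemma,
$$\liminf_{x\to z}P_H^m(x,A)\ge(1-H(D_z))^m.$$
Finally, $G(A)\to0$ as $r\to0$. ■

If $\bar S$ is a convex polytope and $C_z$ is the closed cone generated by $\bar S-z$, then $D_z=\partial B\cap(C_z\cup-C_z)$. The body in part i) below is the conjectured extremal body for the X-ray problem (cf. [2]).

**Theorem 9** *Let $n\ge2$ and let the target be uniform.*

*i) If $S$ is the product of an open triangle and an open $(n-2)$-cube, then every absolutely continuous $H$ satisfies*
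$$d_H(m)\ge\left(1-\frac1{3\cdot2^{n-2}}\right)^m.$$

*ii) There is an open convex polytope on which every $H$ satisfies $d_H(m)\ge(1-2^{2-n})^m$.*

*iii) For every $K\ge2^n$ there is an open bounded $S$ with $V(S+S)\le K\,V(S)$ on which every $H$ satisfies $\gamma(H)\le8/K$.*

**Proof:** For i), the three vertex cones of a triangle and their negatives tile the plane, and the vertex cones of a cube are the orthants. The sets $D_z$ at the $3\cdot2^{n-2}$ vertices of the product thus overlap only in sets of surface measure zero. One of them has probability at most $1/(3\cdot2^{n-2})$, and Lemma 8 applies.

For ii), Gerencsér and Harangi [8] constructed $2^{n-1}+1$ points in $\mathbb R^n$, any three of which form an acute triangle. They do not lie in a hyperplane, since $\mathbb R^{n-1}$ contains at most $2^{n-1}$ such points [7]. Let $S$ be the interior of their convex hull.

For two of the points $z\ne z'$, acuteness makes the inner product with $z'-z$ positive on $C_z\setminus\{0\}$ and negative on $C_{z'}\setminus\{0\}$. Hence $C_z\cap C_{z'}=\{0\}$, and each direction lies in at most two of the sets $D_z$. Some $z$ therefore has $H(D_z)\le2/(2^{n-1}+1)<2^{2-n}$, and Lemma 8 applies again.

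For iii), if $K\le2^{n+1}$ the polytope of ii) suffices. Otherwise let $N=\lceil K/4\rceil$, so that $N\ge3$ and $2^n+N<K$. Let $S_0=(-\frac12,\frac12)^n$. Choose pairwise nonparallel vectors $z_1,\dots,z_N$, and let $S_i=z_i+rS_0$ with $0<r\le1$. Let $\Delta_i$ be the set of directions of lines that meet both $S_0$ and $S_i$. If the $z_i$ are multiplied by a large enough constant, then for all such $r$ the cubes are disjoint and so are the sets $\Delta_i$.

Put $A=S_1\cup\dots\cup S_N$, $S=S_0\cup A$ and $a=G(A)$. For small $r$ we have $a\le1/2$ and
$$V(S+S)\le2^n+N(1+r)^n+N^2(2r)^n\le K\le K\,V(S).$$
A step from $S_i$ to $S_0$ requires a direction in $\Delta_i$. So $f=(\mathbf 1_A-a)/\sqrt{a(1-a)}$ satisfies
$$\langle f,(I-P_H)f\rangle_G=\frac1{a(1-a)}\int_AP_H(x,S_0)\,G(dx)\le\frac1{N(1-a)}\sum_{i=1}^NH(\Delta_i)\le\frac2N.$$
Jensen's inequality for the spectral measure of $f$, which lies on $[0,1]$, now gives
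$$\Big(1-\frac2N\Big)^m\le\langle f,P_H^mf\rangle_G=\frac1{a(1-a)}\int_A\big(P_H^m(x,A)-a\big)\,G(dx)\le2\,d_H(m).$$
Hence $\gamma(H)\le2/N\le8/K$. ■

Together with Corollary 6, this determines the best worst-case rate for uniform targets up to an absolute constant. For all $n\ge2$ and $K\ge2^n$,
$$\frac1{8K}\ \le\ \inf_{S:\ V(S+S)\le KV(S)}\ \sup_H\ \gamma(H)\ \le\ \frac8K.$$

**Example 1** Let $S=\{x\mid x_i>0,\ \sum_ix_i<1\}$, with uniform target, and let $H^*$ be the bound-optimal distribution of [11]. The cone $C_0$ at the origin is the nonnegative orthant, and its intersection with $S-S$ equals $S$ up to a null set. Since $H^*$ is the distribution of the direction of a uniform point of $S-S$, Lemma 8 gives
$$\gamma(H^*)\le H^*(D_0)=\frac{2V(S)}{V(S-S)}=2\binom{2n}{n}^{-1}.$$
(Proposition 4 in the appendix of the 1994 version of [11] gives a smaller value for this probability when $n\ge3$. The span formula used there overstates the longest chord in directions such as $(1,1,-1)$.)

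Thus the rate guaranteed for $H^\circ$ exceeds the *true* rate of $H^*$ by a factor of order at least $2^n/\sqrt n$. Table 1 lists some values. ■

Table 1: Rates for the uniform target on a simplex

| $n$ | Rate of $H^*$ guaranteed by (1) | Upper bound on $\gamma(H^*)$ | Lower bound on $\gamma(H^\circ)$ |
|---|---|---|---|
| 10 | $1.1\cdot10^{-6}$ | $1.1\cdot10^{-5}$ | $1.2\cdot10^{-4}$ |
| 20 | $7.3\cdot10^{-13}$ | $1.5\cdot10^{-11}$ | $1.2\cdot10^{-7}$ |
| 50 | $4.0\cdot10^{-31}$ | $2.0\cdot10^{-29}$ | $1.1\cdot10^{-16}$ |

## 8 Conclusion

Optimizing the smallest one-step transition density ties direction choice to the difference set $S-S$. Minimizing the energy in (P) gives a rate governed by the sumset $S+S$, for every open bounded region and every bounded positive target density. For uniform targets, no fixed direction distribution can improve the order of that rate in the worst case over regions with a given bound on the doubling constant. On convex regions with uniform target, the guaranteed number of iterations from the worst starting point falls from $4^{n+o(n)}$ to $O(2^n)$.

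Two questions remain open. The first is the exact constant for convex regions. For absolutely continuous directions and uniform targets, the worst-case reciprocal rate lies between $\frac34\,2^n$ and $(1+o(1))2^n$. The second is whether an adaptive rule can approximate $H^\circ$ from the iterates of the chain itself.
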